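# Shifted Adjoint Matching: A Bounded and Minimax-Optimal Discrete Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Adjoint Matching (DAM; So et al., 2026) fine-tunes a continuous-time Markov chain by regressing its rates onto an unbiased estimator of the optimal rate. That estimator involves a sum over the state space, and its relative variance can be exponential in the sequence length. We construct the *shifted adjoint*, an unbiased estimator that uses one trajectory and two loss evaluations and needs no group, product or reversible structure. It never exceeds $B=\Lambda e^{L+\kappa}$. Here $\Lambda$ bounds the base jump rate, $L$ bounds the gain in loss from one jump, and $\kappa$ measures the time dependence of the base chain, with $\kappa=0$ in the homogeneous case. The resulting variance bound is asymptotically optimal, constant included, even against estimators that evaluate the loss exponentially often. With model samples in place of optimal ones, matching converges from every initialization in $O(B+\log(1/\varepsilon))$ rounds. A windowed version amplifies relative regression errors only polynomially.

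## 1 Introduction

Reward fine-tuning of a discrete generative model asks for a solution of

$$\min_u\ \mathbb E^u[g(X_1)]+D_{\rm KL}(p^u\,\|\,p^{\rm base}).\tag{1}$$

Here $p^u$ is the law of a continuous-time Markov chain (CTMC) $(X_t)_{t\in[0,1]}$ on a finite set $\mathcal X$ that jumps from $x$ to $y$ at rate $u_t(y,x)$. The base model has rate $u^{\rm base}$, and $g$ is a terminal loss. A subscript $t,x$ on a law or an expectation means that the chain starts from $X_t=x$. The solution is the Doob transform

$$u^\star_t(y,x)=u^{\rm base}_t(y,x)\frac{h_t(y)}{h_t(x)}\quad(y\ne x),\qquad \frac{dp^\star_{t,x}}{dp^{\rm base}_{t,x}}=\frac{e^{-g(X_1)}}{h_t(x)},\tag{2}$$

where $h_t(x)=e^{-V_t(x)}:=\mathbb E^{\rm base}_{t,x}[e^{-g(X_1)}]$ (see So et al., 2026, Appendix A).

Adjoint Matching (Domingo-Enrich et al., 2025) learns an optimal control by regression onto a random target computed along a trajectory. The main theorem of DAM (So et al., 2026, Theorem 2.2) provides such a target for CTMCs. In closed form, it states that

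$$\tilde a_t(y)=\sum_z p^{\rm base}_{1|t}(z|y)\,e^{-g(z)+g(X_1)}\quad\text{satisfies}\quad u^\star_t(y,x)=u^{\rm base}_t(y,x)\,\mathbb E^\star_{t,x}[\tilde a_t(y)].\tag{3}$$

The states $z$ and $X_1$ in (3) are typically far apart. If the loss accumulates over $N$ tokens, the relative variance can therefore be exponential in $N$. DAM's practical, importance-weighted version can have exponential bias (Section 4).

Guo et al. (2026) obtain a target that compares the loss at *neighbouring* states only. Their construction translates the endpoint by $y-x$, so it requires a group structure that leaves the base chain invariant. Pretrained models generally have no such symmetry. This leads to our question.

> *Can a general CTMC have an unbiased adjoint whose size depends only on one-jump changes of the loss, and how small can its variance be?*

We answer it by shifting the trajectory in time. If a path from $x$ first moves to $y$, then deleting this move and appending one base move gives a path from $y$ with the same number of moves. The two endpoints are neighbours, whatever the geometry of the chain.

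Our contributions are as follows.

- **A bounded unbiased adjoint** (Theorem 2.2). It has the unbiasedness property (3), uses two loss evaluations, and has variance at most $u^\star(B-u^\star)$.
- **Sharp optimality** (Theorem 3.1). This bound cannot be improved by a constant factor. With $K$ optimal trajectories, the minimax squared error is $(1+o(1))B^2/\big(4(\sqrt K+1)^2\big)$.
- **Guarantees with model samples** (Theorems 3.2 and 3.3). The matching map has $u^\star$ as its only fixed point, its iterates converge globally, and a small relative residual certifies near-optimality.
- **Exponential separations** (Section 4) from (3) and from all adjoints built by coupling the two base endpoint laws.

## 2 Shifted Adjoint Matching

Base rates are assumed continuous on $[0,1]$. Masked models, whose clocks are singular, are treated in Section 2.2. The proofs are in Appendix B.

### 2.1 The Shifted Adjoint as an Estimator of the Optimal Rate

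Write $\lambda^u_t(x)=\sum_{y\ne x}u_t(y,x)$. Fix $\Lambda>0$ with $\Lambda\ge\lambda^{\rm base}_t(x)$ for all $t,x$, and define the stochastic matrices

$$P_t(y|x)=\delta_x(y)+u^{\rm base}_t(y,x)/\Lambda,\qquad\text{where } u^{\rm base}_t(x,x)=-\lambda^{\rm base}_t(x).$$

We call $(x,y)$ an *arc at time $t$* if $P_t(y|x)>0$. Loops are allowed. Our bounds involve two constants $L,\kappa\ge0$.

- **(A1)** $g(x)-g(y)\le L$ on every arc.
- **(A2)** For some nondecreasing $\omega:[0,1]\to[0,\kappa]$, we have $P_s(y|x)\le e^{\omega(t)-\omega(s)}P_t(y|x)$ for all $s\le t$ and all $x,y$.

We set
$$B:=\Lambda e^{L+\kappa}.$$
The conditions are *two-sided* if also $g(y)-g(x)\le L$ on arcs and $P_t\le e^{\omega(t)-\omega(s)}P_s$ for $s\le t$.

Condition (A1) only names a constant. Condition (A2) holds with $\kappa=0$ for **every time-homogeneous chain**. After a time change, this includes homogeneous rates multiplied by a positive schedule.

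More generally, suppose each off-diagonal rate either vanishes identically or satisfies $|\partial_t\log u_t^{\rm base}|\le c$. With $\Lambda=2\max\lambda^{\rm base}$ we have $P_t(x|x)\ge1/2$ and $|\partial_tP_t(x|x)|\le c/2$. So the two-sided form of (A2) holds with $\kappa=c$, whatever the size of $\mathcal X$.

A *model* is a bounded measurable rate of the form $u_t(y,x)=u^{\rm base}_t(y,x)\alpha_t(y,x)$ for $y\ne x$, with $\alpha\ge0$. We put $\alpha_t(x,x)=1$. Given a trajectory, we add *null events*, which leave the state unchanged, at the points of a Poisson process of intensity $\Lambda-\lambda^{\rm base}_s(X_s)$. This requires only the base model. Events from $x$ then occur at total rate

$$r_s(x)=\Lambda\sum_yP_s(y|x)\,\alpha_s(y,x).$$

For a chain started at $(t,x)$, let $T_1<\dots<T_n$ be the event times and $Z_1,\dots,Z_n$ the states just after them. Set $T_0=t$ and $Z_0=x$, so that $Z_n=X_1$.

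**Lemma 2.1 (Uniformization; Jensen, 1953).** *Under $p^{\rm base}_{t,x}$, the event times form a Poisson process of rate $\Lambda$ on $(t,1]$. Given the times, the states form a Markov chain with $Z_i\sim P_{T_i}(\cdot|Z_{i-1})$.*

Draw one further base step $Z_{n+1}\sim P_{T_n}(\cdot|Z_n)$. The **shifted adjoint** is the vector

$$\boxed{\ U_t(y):=W_t\,\mathbf 1\{Z_1=y\},\qquad W_t:=\Lambda\,e^{g(Z_n)-g(Z_{n+1})}\prod_{i=1}^n\frac{P_{T_{i-1}}(Z_i|Z_{i-1})}{P_{T_i}(Z_i|Z_{i-1})}\ }\tag{4}$$

If $n=0$, the product is $1$ and $Z_1$ is the appended step. For a homogeneous base chain the product is always $1$.

**Theorem 2.2 (Shifted adjoint).** *Assume (A1) and (A2). For all $t\in[0,1]$ and $x\in\mathcal X$:*

1. *$u^\star_t(y,x)=\mathbb E^\star_{t,x}[U_t(y)]$ for every $y\ne x$.*
2. *Under every model, optimal or not, $0\le\sum_yU_t(y)=W_t\le B$ almost surely.*
3. *The number of events satisfies $\mathbb E^\star_{t,x}[n]\le B$, and for every $y\neq x$,*

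$$\operatorname{Var}^\star_{t,x}[U_t(y)]\le u^\star_t(y,x)\big(B-u^\star_t(y,x)\big).\tag{5}$$

Thus, wherever the base rate is positive, $U_t(y)/u^{\rm base}_t(y,x)$ is unbiased for $e^{-V_t(y)+V_t(x)}$, as $\tilde a_t(y)$ is. One trajectory serves all $y$ at once. Neither $|\mathcal X|$ nor the range of $g$ enters the bound. For $N$ tokens that each change at a bounded rate, $B=O(N)$ when $L$ and $\kappa$ are bounded.

### 2.2 Extensions for Practical Use

**Arbitrary time dependence.** Unbiasedness can be kept without (A2). Given times $T=(T_1,\dots,T_n)$, and with $z_0=x$, define two laws on $(z_1,\dots,z_{n+1})$:

$$\pi_T(z)=P_{T_n}(z_{n+1}|z_n)\prod_{i=1}^nP_{T_i}(z_i|z_{i-1}),\qquad \pi'_T(z)=\prod_{i=1}^{n+1}P_{T_{i-1}}(z_i|z_{i-1}).\tag{6}$$

**Proposition 2.3 (Every base chain).** *Independently of the trajectory, draw Poisson times $T'$ of rate $\Lambda$ on $(t,1]$, say $n'$ of them, and then $Z'\sim\pi'_{T'}$. Set*
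$$R_t(y)=\Lambda\,\mathbf 1\{Z'_1=y,\ \pi_{T'}(Z')=0\}\,e^{g(X_1)-g(Z'_{n'+1})}.$$
*For every base chain and every $y\ne x$, we have $u^\star_t(y,x)=\mathbb E^\star_{t,x}[U_t(y)+R_t(y)]$. Under (A2), $R_t=0$.*

From now on we assume (A1) and (A2).

**Matching objective.** Draw the trajectory from a frozen model $\bar u$. Up to a constant, the generalized KL loss with target (4) is

$$\mathcal L(u)=\lambda^u_t(x)-W_t\,\mathbf 1\{Z_1\ne x\}\log u_t(Z_1,x).$$

Its expectation is minimized by the model $\mathcal T\bar u$, where

$$(\mathcal T\bar u)_t(y,x):=\mathbb E^{\bar u}_{t,x}[U_t(y)],\qquad y\ne x.\tag{7}$$

**Targeting one transition.** A rare transition is seldom the first event. Since the rates of the current model are available during training, we can force it to be. Write $S_{t,s}(x)=\exp(-\int_t^sr_\tau(x)\,d\tau)$.

**Proposition 2.4 (Dimension-free relative error).** *Let $u$ be any model, and let $(x,y)$ be an arc at time $t$ with $y\ne x$. Put $C=\int_t^1S_{t,s}(x)\alpha_s(y,x)\,ds$. Draw $\sigma\in[t,1]$ with density $s\mapsto S_{t,s}(x)\alpha_s(y,x)/C$, run $u$ from $(\sigma,y)$, and set*
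$$\check a=S_{t,1}(x)\,e^{g(x)-g(y)}+C\,W_\sigma,$$
*omitting the last term if $C=0$. Then $u_t^{\rm base}(y,x)\,\mathbb E[\check a]=(\mathcal Tu)_t(y,x)$. Under the two-sided conditions, almost surely*
$$e^{-2(L+\kappa)}\le\check a/\mathbb E[\check a]\le e^{2(L+\kappa)}.$$

In that case Hoeffding's inequality shows that $O(e^{4(L+\kappa)}\varepsilon^{-2}\log(2/\delta))$ trajectories determine any one entry of $\mathcal Tu$ to relative error $\varepsilon$ with probability $1-\delta$. This number does not depend on $\Lambda$ or $|\mathcal X|$.

**Masked and autoregressive models.** Suppose a kernel $Q^{\rm base}$ reveals one of $N$ tokens per jump. The optimal kernel is
$$Q^\star(y|x)=Q^{\rm base}(y|x)H(y)/H(x),$$
where $H(x)$ is the mean of $e^{-g}$ over base completions of $x$ (So et al., 2026, Section 2.2 and Appendix B). It does not depend on the clock, so we may choose a convenient one.

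**Proposition 2.5 (Masked models).** *Suppose changing one token of a complete sequence changes $g$ by at most $L$. Extend $g$ to incomplete sequences by replacing each mask with a fixed token. For $0<\varepsilon<1$, take the base chain with $P=Q^{\rm base}$, with complete sequences absorbing, and with*
$$\Lambda=2(L+1)N+2\log(1/\varepsilon).$$
*The two-sided conditions hold with $\kappa=0$. For this chain, every incomplete $x$, and every $y$ with $Q^{\rm base}(y|x)>0$,*
$$\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\mathbb E^\star_{0,x}[U_0(y)]}{\Lambda\,Q^\star(y|x)}\le\frac{1+\varepsilon}{1-\varepsilon}.$$

## 3 Theoretical Analysis

### 3.1 Minimax Optimality

Let $\mathcal C(\Lambda,L,\kappa)$ be the class of all problems, on any finite state space, that satisfy (A1) and (A2) with these constants. Each comes with a pair $x\ne y$, and the goal is to estimate $u^\star:=u^\star_0(y,x)$.

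A *$(K,q)$-estimator* knows the base chain and the pair $x,y$. It receives $K$ independent event sequences from $p^\star_{0,x}$ and evaluates $g$ at no more than $q$ adaptively chosen states. Its computation and randomization are unrestricted. The average $\bar U$ of $K$ shifted adjoints is a $(K,2K)$-estimator.

**Theorem 3.1 (Sharp minimax risk).** *Fix $L>0$, $\kappa\ge0$, an integer $K\ge0$, and $0<c<e^L-1$. Let $q=\lfloor e^{c\Lambda}\rfloor$.*

1. *As $\Lambda\to\infty$,*
$$\inf_{(K,q)\text{-estimators }\hat u}\ \sup_{\mathcal C(\Lambda,L,\kappa)}\mathbb E(\hat u-u^\star)^2=(1+o(1))\frac{B^2}{4(\sqrt K+1)^2}.$$
*The estimator $(\sqrt K\,\bar U+B/2)/(\sqrt K+1)$, read as $B/2$ when $K=0$, attains this risk.*
2. *Let $K\ge1$ and $0<\eta<1$. For all large $\Lambda$, no $(K,q)$-estimator is unbiased with variance at most $(1-\eta)\,u^\star(B-u^\star)/K$ throughout $\mathcal C(\Lambda,L,\kappa)$.*

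*Both lower bounds remain true if $|g(x')-g(y')|\le L$ is required on every arc $(x',y')$.*

So each of the factors $\Lambda$, $e^L$ and $e^\kappa$ in (5) is necessary. The case $K=0$ shows that optimal samples cannot simply be dropped from Theorem 2.2. Without them, $e^{c\Lambda}$ loss evaluations do asymptotically no better in the worst case than the constant guess $B/2$. With model samples we therefore turn to iteration.

### 3.2 Fixed-Point Equation under Model Samples

So et al. (2026, Section 3) prove a uniqueness result under model samples for their *basic* adjoint, which they note is intractable. The next two results concern the tractable target (4). All path laws compared below have the same initial distribution.

**Theorem 3.2 (Global convergence).** *The only model satisfying $u=\mathcal Tu$ is $u^\star$. From any model $u^{(0)}$, the iterates $u^{(k)}=\mathcal Tu^{(k-1)}$ satisfy*
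$$\mathrm{TV}\big(p^{u^{(k)}},p^\star\big)\le\frac{(2B)^k}{k!},\qquad k\ge1.$$
*In particular, the error is at most $\varepsilon\in(0,1)$ once $k\ge2e^2B+\log(1/\varepsilon)$.*

Regression is never exact, and a Grönwall argument would multiply its error by $e^{2B}$. The structure of (4) gives a polynomial factor for relative errors.

> **Algorithm 1 (Windowed shifted adjoint matching, accuracy $\varepsilon$).**
> Divide $[0,1)$ into $\lceil8B\rceil$ equal half-open windows and process them from last to first. On each window:
> 1. Set the off-diagonal rates to zero.
> 2. Repeat $\lceil\log(1/\varepsilon)\rceil$ times: replace $u$ on the window by any measurable $u'$ with $|u'-\mathcal Tu|\le\varepsilon\,\mathcal Tu$ in every off-diagonal entry.
> 3. Freeze the window.

The algorithm is well defined because $(\mathcal Tu)_t$ depends only on $(u_s)_{s\ge t}$.

**Theorem 3.3 (Polynomial stability).** *Write $\mathcal J(u)=D_{\rm KL}(p^u\|p^\star)+D_{\rm KL}(p^\star\|p^u)$.*

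1. *Let $0\le\varepsilon\le1/2$. If a model satisfies $|\mathcal Tu-u|\le\varepsilon u$ in every off-diagonal entry for all $t<1$, then*
$$\mathcal J(u)\le4(1+2B)^4\varepsilon^2.$$
2. *Let $0<\varepsilon\le1/20$. After its $\lceil8B\rceil\lceil\log(1/\varepsilon)\rceil$ inexact regressions, Algorithm 1 returns a model with*
$$\mathcal J(u)\le144(1+2B)^4\varepsilon^2.$$

By (2), the excess cost of $u$ in (1) is $D_{\rm KL}(p^u\|p^\star)$, so both bounds apply to it.

## 4 Synthetic Examples

We compare estimators on two examples that can be analysed exactly. In both, $t=0$ and $\kappa=0$.

**Hypercube.** Let each coordinate of $\{0,1\}^N$ flip at rate $1$, so that $\Lambda=N$. Let $g(z)=L\sum_iz^i$ with $L>0$. Take $x=0$ and a neighbour $y$, and put $p=(1-e^{-2})/2$.

At the initialization $u=u^{\rm base}$, DAM's importance-weighted adjoint is
$$\hat a=e^{-g(Y)}\Big/\frac1K\sum_{k=1}^Ke^{-g(X^{(k)})},$$
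where $Y$ and the $X^{(k)}$ are independent base endpoints started from $y$ and from $x$, respectively.

**Proposition 4.1 (Separation from DAM).** *On the hypercube,*
$$\frac{\mathbb E^\star[\tilde a_0(y)^2]}{(\mathbb E^\star[\tilde a_0(y)])^2}=\big(1+2p(1-p)(\cosh L-1)\big)^N,\qquad\text{whereas}\qquad\frac{\mathbb E^\star[U_0(y)^2]}{(\mathbb E^\star[U_0(y)])^2}\le Ne^{2L}.$$
*Moreover,*
$$\mathbb E[\hat a]\ge\frac{\gamma^N}{K}\,\frac{h_0(y)}{h_0(x)},\qquad\gamma=\frac{1-p+pe^{-L}}{(1-p+pe^{-L/2})^2}>1.$$

**Fork.** The translation adjoint of Guo et al. (2026) is also bounded on the hypercube. One might hope to extend it to general chains by choosing a good coupling. The next example rules this out.

Let $(X,Y)$ be any coupling of $p^{\rm base}_{1|0}(\cdot|x)$ and $p^{\rm base}_{1|0}(\cdot|y)$, possibly depending on $g$. Call $\bar a$ a *coupling adjoint* if its conditional mean given $X_1=z$ is $\mathbb E[e^{g(z)-g(Y)}\mid X=z]$. By (2), every such $\bar a$ is unbiased for $h_0(y)/h_0(x)$. The independent coupling gives (3). The coupling $Y=X+y-x$ gives the adjoint of Guo et al.

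The fork has a root $x$ and two directed rays, each with at least $\Lambda$ states and an absorbing end. The chain moves outward at rate $\Lambda$ and chooses its ray by a fair coin. Let $y$ be the first state of one ray. Set $g=-L\cdot\text{depth}$ on that ray, $g=L\cdot\text{depth}$ on the other, and $g(x)=0$.

**Proposition 4.2 (Separation from all couplings).** *For $0<L\le1$ and $\Lambda\ge800$, every coupling adjoint on the fork satisfies $\mathbb E^\star[\bar a^2]\ge e^{0.9L\Lambda}/16$. The estimator $U_0(y)/u_0^{\rm base}(y,x)$ has the same mean and never exceeds $2e^L$.*

## 5 Related Works

**Adjoint methods on discrete spaces.** The closest works are DAM (So et al., 2026) and the discrete adjoint Schrödinger bridge sampler (Guo et al., 2026), both discussed above. Guo et al. also give a denoising identity for general chains. It requires the endpoint transition probabilities, and its target does not involve the loss.

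Feng et al. (2026) derive an approximate single-trajectory adjoint on the hypercube in a low-temperature regime. Kholkin et al. (2025) express the concrete score of uniform noising as a ratio of expectations. Discrete Tilt Matching (Chen et al., 2026) fine-tunes masked models by annealing the reward, which is complementary to our estimation at a fixed reward.

**Probabilistic tools.** Removing a step from one end of a path and adding one at the other is the move of reptation Monte Carlo (Baroni and Moroni, 1999). It is also related to shift-coupling (Aldous and Thorisson, 1993). For a Poisson counting process, Theorem 2.2(1) reduces to the known martingale property of the optimal intensity in the control problem studied by Klartag and Lehec (2019).

At a fixed point, equation (11) below expresses the invariance of the arc characteristic of Conforti and Léonard (2015, Definition 2.3 and Corollary 2.5). The proof of Theorem 3.3(1) perturbs this invariance. The proof of Theorem 3.1 reduces the problem to coin tossing and then uses the classical arguments of Hodges and Lehmann (1950) and Chapman and Robbins (1951).

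## 6 Conclusion and Limitations

Shifting a trajectory by one event gives an unbiased discrete adjoint with a sharp variance bound and a convergent, stable matching procedure.

The optimality is worst-case. On a particular problem, such as one with constant loss, (3) can have smaller variance. The gain is largest when the loss accumulates over many jumps, and we claim none for all-or-nothing rewards, where $L$ is the full range of $g$. Masked models incur the error $\varepsilon$ of Proposition 2.5, at logarithmic cost. Theorems 3.2 and 3.3 are statements in function space, and the latter assumes uniform relative accuracy, which we do not prove for neural networks. We report no experiments.

## References

- Aldous, D. and Thorisson, H. (1993). Shift-coupling. *Stochastic Processes and their Applications* 44.
- Baroni, S. and Moroni, S. (1999). Reptation quantum Monte Carlo. *Physical Review Letters* 82.
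- Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22.
- Chen, Y., Wang, S., Potaptchik, P., Kim, J. and Albergo, M. S. (2026). Discrete Tilt Matching. arXiv:2604.18739.
- Conforti, G. and Léonard, C. (2015). Reciprocal classes of random walks on graphs. arXiv:1505.01323.
- Domingo-Enrich, C., Drozdzal, M., Karrer, B. and Chen, R. T. Q. (2025). Adjoint Matching. *ICLR*.
- Feng, S., Suresh, T. and Yang, Y. (2026). Unsupervised diffusion solver for combinatorial optimization via Combinatorial Adjoint Matching. arXiv:2605.30920.
- Guo, W., Zhu, Y., Du, X., Nam, J., Chen, Y., Gómez-Bombarelli, R., Liu, G.-H., Tao, M. and Choi, J. (2026). Discrete Adjoint Schrödinger Bridge Sampler. arXiv:2602.08243.
- Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Annals of Mathematical Statistics* 21.
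- Jensen, A. (1953). Markoff chains as an aid in the study of Markoff processes. *Skandinavisk Aktuarietidskrift* 36.
- Kholkin, S., Vargas, F. and Korotin, A. (2025). Sampling from energy distributions with Target Concrete Score Identity. arXiv:2510.23106.
- Klartag, B. and Lehec, J. (2019). Poisson processes and a log-concave Bernstein theorem. *Studia Mathematica* 247.
- So, O., Karrer, B., Fan, C., Chen, R. T. Q. and Liu, G.-H. (2026). Discrete Adjoint Matching. arXiv:2602.07132.

## A Additional Derivations

**Densities of event sequences.** Null events are added by the same rule under every model. Hence (2) also holds for event sequences, including the appended step. The usual likelihood formula for marked point processes gives

$$\frac{dp^u_{t,x}}{dp^{\rm base}_{t,x}}=\exp\Big(-\int_t^1(r_s(X_s)-\Lambda)\,ds\Big)\prod_{i=1}^n\alpha_{T_i}(Z_i,Z_{i-1}).\tag{8}$$

**Size of the weight.** Under any model, all realized steps are arcs, so the denominators in (4) are positive. By (A2), the $i$th factor is at most $e^{\omega(T_i)-\omega(T_{i-1})}$. These bounds telescope, and (A1) gives

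$$0\le W_t\le\Lambda e^{L+\kappa-\omega(t)}\le B.\tag{9}$$

Under the two-sided conditions, the same argument gives $W_t\ge\Lambda e^{-L-\kappa}$.

**Dynamics of the mean adjoint.** For a model $u$, define
$$m_t(x)=\mathbb E^u_{t,x}[W_t],\qquad a_t(y,x)=\frac{\mathbb E^u_{t,x}[U_t(y)]}{\Lambda P_t(y|x)}\quad\text{on arcs, loops included.}$$
Then $m_t(x)=\Lambda\sum_yP_t(y|x)a_t(y,x)$, and $\mathcal Tu=u^{\rm base}a$ off the diagonal. By (A2), an arc at time $t$ remains an arc on $[t,1]$, and its $\alpha_s$ is bounded there.

**Lemma A.1 (First-event equation).** *For every arc $(x,y)$ at time $t$,*

$$a_t(y,x)=S_{t,1}(x)\,e^{g(x)-g(y)}+\int_t^1S_{t,s}(x)\,\alpha_s(y,x)\,m_s(y)\,ds.\tag{10}$$

*In particular, $s\mapsto a_s(y,x)$ is positive and absolutely continuous on $[t,1]$, and almost everywhere*

$$-\partial_sa_s(y,x)=\alpha_s(y,x)\,m_s(y)-r_s(x)\,a_s(y,x).\tag{11}$$

*Proof.* With probability $S_{t,1}(x)$ there is no event. Then $Z_1\sim P_t(\cdot|x)$, so the conditional mean of $U_t(y)$ is $\Lambda P_t(y|x)e^{g(x)-g(y)}$.

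A first event at time $s$ that leads to $y$ has density $S_{t,s}(x)\Lambda P_s(y|x)\alpha_s(y,x)$. On this event, $W_t$ is $P_t(y|x)/P_s(y|x)$ times the weight (4) of the remaining sequence started at $(s,y)$. By the Markov property, that weight has mean $m_s(y)$.

Add the two contributions and divide by $\Lambda P_t(y|x)$ to obtain (10). Differentiation gives (11). ∎

**Lemma A.2 (Changing the model).** *Let $d_s(u,v)=\max_x\sum_{y\ne x}|u_s(y,x)-v_s(y,x)|$. The event sequences of two models started at $(t,x)$, including the appended step, can be coupled so that they differ with probability at most $\int_t^1d_s(u,v)\,ds$.*

*Proof.* While the sequences agree, let each event occur in both at the smaller of its two rates, and in one of them at the excess rate. The null rates coincide, so the sequences separate at rate at most $d_s(u,v)$. If they never separate, use the same appended step. ∎

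## B Proofs

### Proofs of Theorem 2.2 and Proposition 2.3

Under the base law, Lemma 2.1 says that $(Z_1,\dots,Z_{n+1})$ has law $\pi_T$ given the Poisson times $T$. The product in (4) equals $\pi'_T(Z)/\pi_T(Z)$. The density $e^{-g(Z_n)}/h_t(x)$ in (2) cancels the factor $e^{g(Z_n)}$ in $W_t$. Therefore

$$\mathbb E^\star_{t,x}[U_t(y)]=\frac{\Lambda}{h_t(x)}\,\mathbb E_T\sum_{z:\,z_1=y,\ \pi_T(z)>0}\pi'_T(z)\,e^{-g(z_{n+1})},\tag{12}$$

where $\mathbb E_T$ averages over Poisson times of rate $\Lambda$.

By (2), $\mathbb E^\star_{t,x}[e^{g(X_1)}]=1/h_t(x)$. So $\mathbb E^\star_{t,x}[R_t(y)]$ is the right side of (12) with the condition $\pi_T(z)>0$ replaced by $\pi_T(z)=0$. Adding the two removes the condition on $\pi_T$.

For $z_1=y$ we have
$$\pi'_T(z)=P_t(y|x)\prod_{i=1}^nP_{T_i}(z_{i+1}|z_i).$$
By Lemma 2.1, the last product is the conditional law of a base chain started at $(t,y)$, whose endpoint is $z_{n+1}$. Hence, for every $y$, including $y=x$,

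$$\mathbb E^\star_{t,x}[U_t(y)+R_t(y)]=\Lambda P_t(y|x)\frac{h_t(y)}{h_t(x)}.\tag{13}$$

For $y\ne x$ this is $u^\star_t(y,x)$. Under (A2), $\pi'_T(z)>0$ implies $\pi_T(z)>0$, so $R_t=0$. This proves Proposition 2.3 and part 1 of the theorem.

Part 2 is (9). It implies $U_t(y)^2\le B\,U_t(y)$, which gives (5). Finally, summing (13) over $y$ shows that the total event rate of the optimal model satisfies

$$r^\star_t(x)=\mathbb E^\star_{t,x}[W_t]\le B.\tag{14}$$

This holds for all $t$ and $x$, so $\mathbb E^\star_{t,x}[n]\le B$. ∎

### Proof of Proposition 2.4

By construction, $\mathbb E[\check a]$ is the right side of (10), which proves the first claim. Under the two-sided conditions, $W_\sigma\in[\Lambda e^{-L-\kappa},\Lambda e^{L+\kappa}]$. The first term of $\check a$ is a positive constant. So $\check a$ lies in a fixed interval whose endpoints have ratio at most $e^{2(L+\kappa)}$, and its mean lies in the same interval. ∎

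### Proof of Proposition 2.5

Revealing a token changes at most one token of the filled-in sequence, and the chain is homogeneous. This gives the two-sided conditions with $\kappa=0$.

Let $x$ have $j\le N$ masks, and let $Z_0,\dots,Z_j$ be a base completion of $x$. The endpoint at time $1$ is $Z_{n\wedge j}$, where $n\sim\mathrm{Poisson}(\Lambda)$ is independent of the completion. We have
$$\big|e^{-g(Z_{n\wedge j})}-e^{-g(Z_j)}\big|\le e^{-g(Z_j)}e^{L(j-n)}\mathbf 1\{n<j\}\le e^{-g(Z_j)}e^{(L+1)(N-n)}.$$
Taking expectations and using $1-e^{-L-1}\ge1/2$ gives
$$\Big|\frac{h_0(x)}{H(x)}-1\Big|\le\exp\big((L+1)N-\Lambda(1-e^{-L-1})\big)\le\varepsilon.$$
Apply this at both $x$ and $y$ in (13). ∎

### Proof of Theorem 3.1

**Upper bound.** By (5), the stated estimator has risk at most
$$\frac{u^\star(B-u^\star)+(B/2-u^\star)^2}{(\sqrt K+1)^2}=\frac{B^2}{4(\sqrt K+1)^2}.$$
It uses $2K$ evaluations, and $2K\le q$ for large $\Lambda$.

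**A hard family.** Fix a finite set $\Theta$ of rationals in $(0,1)$ and a number $c'$ with $c<c'<e^L-1$. Put
$$\mu=\Lambda(e^L-1),\qquad\rho=1/\lceil e^{c'\Lambda}\rceil.$$
Then $\rho e^\mu\to\infty$ and $q\rho\to0$. Choose an integer $M=M(\Lambda)$ such that $\rho\theta M$ and $\rho(1-\theta)M$ are integers tending to infinity for every $\theta\in\Theta$.

The states are a root $x$, a sink $\dagger$, two branch points $y_0,y_1$, and the triples $(j,i,d)$ with $j\in\{0,1\}$, $1\le i\le M$ and $2\le d\le D$. The depth $D$ is chosen below. We call a pair $(j,i)$ a *ray*. With $\chi(s)=\exp(-\kappa\min(\Lambda^2s,1))$, set
$$P_s(y_j|x)=\tfrac12\chi(s),\qquad P_s(\dagger|x)=1-\chi(s),\qquad P_s\big((j,i,2)\,|\,y_j\big)=1/M.$$
Along a ray, each event increases $d$ by one. The sink and the states of depth $D$ are absorbing. Condition (A2) holds with $\omega=-\log\chi$.

For $\theta\in\Theta$, write $\theta_1=\theta$ and $\theta_0=1-\theta$. In branch $j$, *mark* a set $G_j$ of $\rho\theta_jM$ rays. Let $g(y_j)=-L$, let $g(j,i,d)=-Ld$ on marked rays, and let $g=0$ elsewhere. Then $g$ changes by at most $L$ in absolute value along every arc. The base chain does not depend on $\theta$ or on the marks. The target is $u^\star_0(y_1,x)$.

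**The value of the target.** Let $\mathcal M$ be the event that the chain ends on a marked ray. Outside $\mathcal M$ we have $e^{-g(X_1)}\le e^L$. With $\nu\sim\mathrm{Poisson}(\Lambda(1-s))$,
$$\mathbb E^{\rm base}_{s,y_j}[e^{-g(X_1)};\mathcal M]=\rho\theta_jA(s),\qquad A(s)=\mathbb E\big[e^{L\min(\nu+1,D)};\nu\ge1\big].$$
Since $\mathbb E[e^{L(\nu+1)}]=e^{L+\mu(1-s)}$,
$$e^{L+\mu(1-s)}-A(s)=e^L\Pr(\nu=0)+\mathbb E\big(e^{L(\nu+1)}-e^{LD}\big)_+.$$
The last term is largest at $s=0$. Choose $D$ so that it is at most $1$ there. Then $A(s)=e^{L+\mu(1-s)}+O(1)$ uniformly in $s$, and
$$h_0(y_1)=\rho e^\mu\big(\theta e^L+o(1)\big).$$
Conditioning on the first event and using $\Lambda+\mu=\Lambda e^L$, we get
$$\begin{aligned}h_0(x)&=\frac\rho2\int_0^1\Lambda e^{-\Lambda s}\chi(s)A(s)\,ds+O(1)\\&=\frac{\rho e^\mu}2\Big(\int_0^1\Lambda e^Le^{-\Lambda e^Ls}\chi(s)\,ds+o(1)\Big)=\frac{\rho e^\mu}2\big(e^{-\kappa}+o(1)\big).\end{aligned}$$
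The last step holds because $\chi=e^{-\kappa}$ outside $[0,\Lambda^{-2}]$. Since $u_0^{\rm base}(y_1,x)=\Lambda/2$,

$$u^\star_0(y_1,x)=B\,(\theta+o(1)),\qquad p^\star_{0,x}(\mathcal M^c)\le e^L/h_0(x)=o(1).\tag{15}$$

The target depends on the marks only through $\theta$.

**Reduction to $K$ coin tosses.** Choose $G_0$ and $G_1$ independently and uniformly among sets of the prescribed sizes. Given the marks and $\mathcal M$, an optimal event sequence has the following law.

- Its branch $b$ is $\mathrm{Bernoulli}(\theta)$.
- Its ray is uniform in $G_b$.
- Its event times are independent of the branch and the ray, and their law does not depend on $\theta$ or the marks.

Modify the experiment by conditioning all $K$ sequences on $\mathcal M$ and drawing their rays without replacement. By (15), and because $|G_j|\to\infty$, this changes the joint law of marks and data by $o(1)$ in total variation.

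In the modified experiment, condition on the branches $\mathbf b=(b_1,\dots,b_K)$. By symmetry, the visited rays are uniform among tuples of distinct rays in those branches. So the law of the data given $\mathbf b$ does not depend on $\theta$. Given the data, each unvisited ray is marked with probability at most $\rho$.

Now run an estimator on these data, but answer its queries as though only the visited rays were marked. The queries in this run are functions of the data and of the estimator's own randomness. The run agrees with the truthful one unless a query hits a marked unvisited ray, which has probability at most $q\rho=o(1)$.

Consequently there are laws $\nu_{\Lambda,\mathbf b}$ on $\mathbb R$, not depending on $\theta$, such that for every $\theta\in\Theta$,

$$\mathrm{TV}\Big(\mathrm{Law}_\theta(\hat u/B),\ \sum_{\mathbf b}p_\theta(\mathbf b)\,\nu_{\Lambda,\mathbf b}\Big)=o(1).\tag{16}$$

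Here $p_\theta=\mathrm{Bernoulli}(\theta)^{\otimes K}$, the law of $\hat u/B$ is averaged over the marks, and the error is uniform over estimators.

**Part 1.** Clipping $\hat u$ to $[0,B]$ cannot increase its error. By (15) and (16), the worst-case risk divided by $B^2$ is then at least, up to $o(1)$, the Bayes risk for estimating $\theta$ from $K$ tosses under any prior on $\Theta$. That Bayes risk is
$$\mathbb E[\theta^2]-\sum_{\mathbf b}\frac{(\mathbb E[\theta p_\theta(\mathbf b)])^2}{\mathbb E[p_\theta(\mathbf b)]}.$$
It is weakly continuous in the prior wherever the denominators are positive.

For $K\ge1$, the prior $\mathrm{Beta}(\sqrt K/2,\sqrt K/2)$ has posterior mean $(\sqrt K\,\bar b+1/2)/(\sqrt K+1)$, where $\bar b$ is the average toss. This estimator has constant risk $1/(4(\sqrt K+1)^2)$. For $K=0$, the uniform prior on $\{0,1\}$ has Bayes risk $1/4$. Both priors are weak limits of finitely supported priors on rationals in $(0,1)$. Let $\Lambda\to\infty$ first, and then pass to this limit.

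**Part 2.** Choose a rational $\delta\in(0,1/2)$ so small that

$$\frac{1-\eta}{4K}\big((1+4\delta^2)^K-1\big)<\delta^2,\tag{17}$$

and take $\Theta=\{1/2,\,1/2+\delta\}$. Suppose estimators of the excluded kind exist along a sequence $\Lambda\to\infty$. By (15), under each $\theta\in\Theta$ the variable $\hat u/B$ has mean $\theta+o(1)$ and variance at most $(1-\eta)\theta(1-\theta)/K+o(1)$.

These laws are tight. By (16) and $p_{1/2}(\mathbf b)=2^{-K}$, so are the $\nu_{\Lambda,\mathbf b}$. Pass to a subsequence along which each has a weak limit $\nu_{\mathbf b}$. Then $\mathrm{Law}_\theta(\hat u/B)$ converges weakly to $F_\theta=\sum_{\mathbf b}p_\theta(\mathbf b)\nu_{\mathbf b}$.

The bounded second moments imply that $F_\theta$ has mean $\theta$. By lower semicontinuity, $F_{1/2}$ has variance at most $(1-\eta)/(4K)$. Cauchy–Schwarz and data processing now give
$$\delta^2\le\operatorname{Var}(F_{1/2})\,\chi^2(p_{1/2+\delta}\|p_{1/2})\le\frac{1-\eta}{4K}\big((1+4\delta^2)^K-1\big).$$
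This contradicts (17). ∎

### Proof of Theorem 3.2

The vector $U_t$ has $\ell^1$ norm at most $B$. Lemma A.2 therefore gives
$$d_t(\mathcal Tu,\mathcal Tv)\le2B\int_t^1d_s(u,v)\,ds.$$
Theorem 2.2 gives $\mathcal Tu^\star=u^\star$ and $d_t(u^{(1)},u^\star)\le2B$. By induction,
$$d_t(u^{(k)},u^\star)\le\frac{(2B)^k(1-t)^{k-1}}{(k-1)!}.$$
Starting the iteration at a fixed point and letting $k\to\infty$ proves uniqueness. Integrating over $t$ and applying Lemma A.2 gives the total variation bound. Finally, $(2B)^k/k!\le(2eB/k)^k\le e^{-k}$ when $k\ge2e^2B$. ∎

### Proof of Theorem 3.3

**Part 1.** It suffices to treat a fixed initial state $x_0$. The hypothesis says that $|a-\alpha|\le\varepsilon\alpha$ on all arcs other than loops.

*Step 1: loops.* Suppose $(x,x)$ is an arc at time $t$, and put $\xi_s=a_s(x,x)-1$ for $s\ge t$. We have
$$m_s(x)-r_s(x)=\sum_{y\ne x}(\mathcal Tu-u)_s(y,x)+\Lambda P_s(x|x)\,\xi_s,\qquad r_s(x)=\lambda^u_s(x)+\Lambda P_s(x|x).$$
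Substituting into (11) gives
$$-\partial_s\xi_s=\sum_{y\ne x}(\mathcal Tu-u)_s(y,x)-\lambda^u_s(x)\,\xi_s,\qquad\xi_1=0.$$
Hence
$$|\xi_t|\le\varepsilon\int_t^1\lambda^u_s(x)\,e^{-\int_t^s\lambda^u_\tau(x)d\tau}\,ds\le\varepsilon.$$
So $|a-\alpha|\le\varepsilon\alpha$ on every arc. In particular $\alpha>0$, because $a>0$. Summing over arcs gives $|m-r|\le\varepsilon r$, and $m\le B$ then gives $r\le2B$.

*Step 2: the log-rates are nearly a gradient.* By (11),
$$-\partial_s\log a_s(y,x)=r_s(y)-r_s(x)+\zeta_s,$$
where
$$\zeta_s=\Big(\frac{\alpha_s(y,x)}{a_s(y,x)}-1\Big)m_s(y)+m_s(y)-r_s(y).$$
Since $\varepsilon\le1/2$, we have $|\alpha/a-1|\le2\varepsilon$ and $|\log(\alpha/a)|\le2\varepsilon$. Thus $|\zeta_s|\le4\varepsilon B$.

Define $\psi_t(x)=-g(x)+\int_t^1(r_s(x)-\Lambda)\,ds$. Integrating backward from $\log a_1(y,x)=g(x)-g(y)$, we find on every arc that

$$\big|\log\alpha_t(y,x)-\psi_t(y)+\psi_t(x)\big|\le\delta:=2\varepsilon(1+2B).\tag{18}$$

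*Step 3: the likelihood ratio.* Along every event sequence,
$$-g(X_1)-\psi_0(x_0)=\sum_{i=1}^n\big(\psi_{T_i}(Z_i)-\psi_{T_i}(Z_{i-1})\big)-\int_0^1(r_s(X_s)-\Lambda)\,ds.$$
Combining this with (8), (18) and (2) yields
$$\log\frac{dp^u}{dp^\star}=\text{constant}+\Xi,\qquad|\Xi|\le\delta n.$$
By Step 1 and (14), both models have event rates at most $2B$. So under both, $n$ is stochastically dominated by a $\mathrm{Poisson}(2B)$ variable, and
$$\mathbb E[\Xi^2]\le\delta^2(4B^2+2B)\le\delta^2(1+2B)^2.$$

*Step 4: the divergence.* Let $f$ and $f^\star$ be the densities of the two laws with respect to the base law. Adding null events does not change $\mathcal J$, so $\mathcal J=\int(f-f^\star)\,\Xi<\infty$. The logarithmic mean is at most the arithmetic mean, so
$$\int\frac{(f-f^\star)^2}{f+f^\star}\le\frac12\int(f-f^\star)\log\frac f{f^\star}=\frac{\mathcal J}2.$$
Cauchy–Schwarz gives $\mathcal J^2\le\frac{\mathcal J}2\int(f+f^\star)\,\Xi^2$. Therefore
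$$\mathcal J\le\delta^2(1+2B)^2=4(1+2B)^4\varepsilon^2.$$

**Part 2.** Fix a window $[t_0,t_1)$ of length $\ell$, and put $\beta=B\ell\le1/8$. The positive quantity $a^\circ=a_{t_1}$ depends only on windows that are already frozen. For $t$ in the window, (10) gives

$$a_t(y,x)=S_{t,t_1}(x)\,a^\circ(y,x)+\int_t^{t_1}S_{t,s}(x)\,\alpha_s(y,x)\,m_s(y)\,ds.\tag{19}$$

By (A2) and (9),

$$\Lambda\sum_yP_t(y|x)\,a^\circ(y,x)\le e^{\omega(t_1)-\omega(t)}m_{t_1}(x)\le B.\tag{20}$$

Let $\|f\|=\sup|f_t(y,x)|/a^\circ(y,x)$, where the supremum is over times in the window and non-loop arcs at those times. Consider models that agree with the frozen part and satisfy $\|\alpha\|\le2$.

*Invariance.* For such a model, (20) gives $r\le\Lambda+2B\le3B$ on the window. By (19), on non-loop arcs,
$$e^{-3/8}\le a/a^\circ\le5/4.$$
An update with relative error $\varepsilon\le1/20$ therefore produces $0.65\le\alpha/a^\circ\le2$. The initial value $\alpha=0$ also satisfies $\|\alpha\|\le2$.

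*Contraction.* Take two such models with $\|\alpha-\alpha'\|=\Delta$. By (20), $d_s(u,u')\le B\Delta$ on the window. Hence $|S-S'|\le\beta\Delta$ there. Lemma A.2 and $0\le W\le B$ give $|m-m'|\le B\beta\Delta$. Substituting into (19),
$$\|a-a'\|\le\beta\Delta+\ell\,(2B\beta\Delta+B\Delta+2B\beta\Delta)=(2\beta+4\beta^2)\Delta\le\Delta/3.$$

*Residual.* Let $\alpha^i$ be the $i$th iterate on the window, let $a^i$ be its mean adjoint, and put $e_i=\|a^i-\alpha^i\|$. Then $e_0\le1$ and $\|\alpha^{i+1}-a^i\|\le5\varepsilon/4$. Thus
$$e_{i+1}\le\|a^{i+1}-a^i\|+\tfrac54\varepsilon\le\tfrac13\big(e_i+\tfrac54\varepsilon\big)+\tfrac54\varepsilon,$$
which gives $e_i\le3^{-i}+2.5\varepsilon$. After $\lceil\log(1/\varepsilon)\rceil$ updates,
$$|a-\alpha|\le3.5\,\varepsilon\,a^\circ\le6\varepsilon\,\alpha.$$

Later updates concern earlier times and leave this inequality unchanged. The final model therefore satisfies $|\mathcal Tu-u|\le6\varepsilon u$ on $[0,1)$. Since $6\varepsilon\le1/2$, Part 1 applies. ∎

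### Proof of Proposition 4.1

Under the base law started at $0$, the coordinates of $X_1$ are independent $\mathrm{Bernoulli}(p)$ variables. Put $w=e^{-g(X_1)}$, so that $\tilde a_0(y)=h_0(y)/w$. By (2), its normalized second moment is
$$\mathbb E^{\rm base}[w]\,\mathbb E^{\rm base}[w^{-1}]=\big((1-p+pe^{-L})(1-p+pe^L)\big)^N,$$
which is the stated expression.

Applying the same flips from $x$ and from $y$ shows that $u^\star_0(y,x)=h_0(y)/h_0(x)\ge e^{-L}$. By (5), the normalized second moment of $U_0(y)$ is at most $B/u^\star_0(y,x)\le Ne^{2L}$.

Let $\bar w$ be the average of $K$ independent copies of $w$. Subadditivity of the square root gives $\mathbb E\sqrt{\bar w}\le\sqrt K\,\mathbb E\sqrt w$. By Jensen's inequality,
$$\frac{h_0(x)}{h_0(y)}\,\mathbb E[\hat a]=\mathbb E[w]\,\mathbb E[1/\bar w]\ge\frac{\mathbb E[w]}{K(\mathbb E\sqrt w)^2}=\frac{\gamma^N}K.$$
Strict Jensen gives $\gamma>1$. ∎

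### Proof of Proposition 4.2

Let $\phi(X)=\mathbb E[e^{-g(Y)}\mid X]$. Conditional Jensen and (2) give
$$\mathbb E^\star[\bar a^2]\ge\mathbb E\big[\phi(X)^2e^{g(X)}\big]\big/h_0(x).$$

Define $E=\{g(X)\ge0.9L\Lambda\}$ and $E'=\{g(Y)\le-0.9L\Lambda\}$. By Chebyshev's inequality, a $\mathrm{Poisson}(\Lambda)$ variable is below $0.9\Lambda$ with probability at most $100/\Lambda\le1/8$. So $\Pr(E)\ge7/16$ and $\Pr(E')\ge7/8$, and $\Pr(E\cap E')\ge1/4$ under every coupling. It follows that
$$\mathbb E\big[\phi(X)^2e^{g(X)}\big]\ge e^{0.9L\Lambda}\big(\mathbb E[e^{-g(Y)};E]\big)^2\ge e^{2.7L\Lambda}/16.$$
For $L\le1$ we also have $h_0(x)\le e^{\Lambda(e^L-1)}\le e^{1.8L\Lambda}$. This proves the lower bound.

The claim about $U_0(y)$ follows from Theorem 2.2, since $B=\Lambda e^L$ and $u_0^{\rm base}(y,x)=\Lambda/2$. ∎
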